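# The Price of Exactness: Polynomial Outputs with Strict Boundary Conditions on Curved Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal polynomial neural operator (OPNO) returns polynomials that satisfy Dirichlet, Neumann or Robin boundary conditions (BCs) exactly on a box. We determine how far this principle extends to bounded convex domains with $C^1$ boundary in dimension $d\ge2$. The price of exactness is the worst-case ratio between the best approximation errors with and without the BC, for polynomials of total degree $N$. For Dirichlet and Neumann BCs it is bounded on ellipsoids and at least exponential in $N$ on every other such domain. For Robin BCs with constant coefficients the same holds with balls in place of ellipsoids. The exponential bound survives an increase of the degree by a small fixed proportion. On a non-spherical ellipsoid, the Robin condition also destroys spectral accuracy for a fixed solution: every $C^1$ function with nonzero trace has best $L^2$ error of exact order $1/N$, and we find the constant.

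**Keywords:** neural operator, spectral method, exact boundary conditions, polynomial approximation, lower bound.

**MSC:** 41A10, 41A29, 32U35, 65N35, 68T07

## 1. Introduction

Neural operators approximate the solution maps of partial differential equations, and their predictions are easier to trust when known constraints hold by construction. For boundary conditions, spectral methods suggest a way to arrange this: expand the output in polynomials that already satisfy them. On an interval this costs two degrees of freedom. On which curved domains is it similarly cheap?

The Fourier neural operator [2] is built on a periodic basis. Liu et al. [1] replaced that basis with Shen's combinations of Chebyshev polynomials [3]. They showed that the resulting OPNO satisfies the BCs exactly, and reported errors near $10^{-6}$ for a one-dimensional heat equation with Robin BCs. They also proposed carrying the method to other bases and geometries. Other ways to enforce BCs use trigonometric bases [4], corrected kernels [5] or distance functions [6, 7]. In numerical analysis, Snowball and Olver [8] constructed boundary-adapted polynomial bases on disk slices and trapeziums, with a focus on Dirichlet and clamped conditions.

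The closest theoretical results are constructions on special shapes. Stable polynomial liftings of boundary data exist on triangles, squares and tetrahedra; see [9, 10] and the references there. On ellipsoids, polynomial Dirichlet data have harmonic extensions of no larger degree, and Axler and Shin [11] proved a Neumann analogue. Khavinson and Shapiro [12] conjectured that polynomial solvability of the Dirichlet problem characterizes ellipsoids, and a proof in the plane has recently been announced [13]. That question concerns the harmonic extension, whereas a lower bound for learned models must exclude every way of correcting a polynomial. We know of no earlier bound of this kind for smooth domains.

We consider the homogeneous condition
$$
\mathcal Bu:=\alpha u+\beta\,\partial_{\mathbf n}u=0\quad\text{on }\partial D, \tag{1}
$$
with constants $(\alpha,\beta)\ne(0,0)$. It is the Dirichlet BC if $\beta=0$, the Neumann BC if $\alpha=0$, and the Robin BC otherwise. Section 2 defines the price of exactness. Section 3 states the following results, and Section 4 illustrates them. The proofs are in the appendices.

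**Only ellipsoids, and only balls for Robin BCs.** Among bounded convex $C^1$ domains, these are exactly the cases in which the price stays bounded. In all other cases it grows at least exponentially with the total degree.

**The exact Dirichlet rate.** On any bounded $C^1$ domain with algebraic boundary, the exponential rate of the Dirichlet price is the supremum of a ratio of two extremal functions.

**First-order locking.** For a connected, regular algebraic boundary, strict Robin polynomials are spectrally accurate if the unit normal is rational. Otherwise they all vanish on the boundary, and converge only at first order in $L^2$ to $C^1$ functions with nonzero trace. Non-spherical ellipsoids are of the second kind.

## 2. Strict boundary satisfaction by polynomials

Throughout, $D\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set with $C^1$ boundary and outer unit normal $\mathbf n$. Let $\mathbb P_N$ be the real polynomials of total degree at most $N$, and set
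$$
V_N=\{v\in\mathbb P_N:\ \mathcal Bv=0\},\qquad E_N(w)=\min_{v\in V_N}\|w-v\|_{L^2(D)} .
$$
Constants $c,C>0$ may change between occurrences and do not depend on the degrees $N,M$.

The last layer of an OPNO expands its output in polynomials satisfying the BC. Any model $\mathcal G_\theta$ with outputs in $V_N$ obeys
$$
\|\mathcal G_\theta(a)-\mathcal G(a)\|_{L^2}\ge E_N(\mathcal G(a)) \tag{2}
$$
for every target operator $\mathcal G$. Lower bounds for $E_N$ therefore apply to every basis, width, depth and training set.

The **price of exactness** $\Lambda(N,M)\in[0,\infty]$ is the least constant such that
$$
E_M(w)\le\Lambda(N,M)\min_{u\in\mathbb P_N}\|w-u\|_{C^1(\bar D)}
$$
for all $w\in C^1(\bar D)$ with $\mathcal Bw=0$. This comparison favors the constrained approximation, which is measured in a weaker norm and may have a larger degree $M$.

The price also bounds the instability of any output layer. Suppose a map $\mathcal Q:\mathbb P_N\to V_M$, linear or not, satisfies $\|u-\mathcal Qu\|_{L^2}\le K\|\mathcal Bu\|_{L^\infty(\partial D)}$. Since $\mathcal Bu=\mathcal B(u-w)$, the triangle inequality gives
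$$
\Lambda(N,M)\le C(1+K). \tag{3}
$$
Thus an exponential price forces every such layer to amplify some boundary residual exponentially.

## 3. The price of exactness and its growth

### 3.1. Classification of the domains

**Theorem 3.1 (Classification).** *Let $D$ be convex, or star-shaped about a center of symmetry, and let $\mathcal B$ be as in (1).*

*(a) If $D$ is a ball, or if $D$ is an ellipsoid and $\alpha\beta=0$, then $\limsup_{N\to\infty}\Lambda(N,N)<\infty$.*

*(b) In every other case there is $\delta>0$ such that, for all large $N$,*
$$
\Lambda(N,M)\ge e^{\delta N}\qquad\text{whenever } M\le(1+\delta)N. \tag{4}
$$

*If $D$ is not an ellipsoid, (4) holds more generally for every real condition $a(x)u+b(x)\cdot\nabla u=0$ with $(a(x),b(x))\neq0$ at each boundary point. It is then witnessed by functions in $C_c^\infty(D)$.*

The last assertion includes mixed, oblique and variable-coefficient conditions.

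The obstruction comes from complex points. Let $X\subset\mathbb C^d$ be the common zero set of all polynomials vanishing on $\partial D$. A polynomial satisfying the BC turns out to satisfy a linear constraint at every point of $X$. If $X$ is a hypersurface of degree at least three, the complex line through a generic chord of $D$ meets $X$ at a third point. We build polynomials that are tiny near $\partial D$ and violate the constraint at that point by more than any small correction can repair.

### 3.2. The exact rate for Dirichlet BCs

For a compact set $F\subset\mathbb R^d$, Siciak's extremal function [14] is
$$
\Phi_F(z)=\sup\{|q(z)|^{1/k}:\ k\ge1,\ q\in\mathbb P_k,\ \max\nolimits_F|q|\le1\},\qquad z\in\mathbb C^d .
$$
For Dirichlet BCs, the constraints at points of $X$ account for the whole exponential rate. No convexity is needed.

**Theorem 3.2 (Exact rate).** *Let $\beta=0$, and suppose some nonzero polynomial vanishes on $\partial D$. Then*
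$$
\lim_{N\to\infty}\big(1+\Lambda(N,N)\big)^{1/N}=\kappa:=\sup_{z\in X}\frac{\Phi_{\partial D}(z)}{\Phi_{\bar D}(z)}\in[1,\infty].
$$

### 3.3. Locking under Robin BCs

We now turn from the worst case to a fixed function. Suppose $\partial D$ is connected and there is a polynomial $p$ with
$$
p>0\ \text{ in } D,\qquad p=0\ \text{ and }\ \nabla p\ne0\ \text{ on }\partial D. \tag{5}
$$
Then $\mathbf n=-\nabla p/|\nabla p|$. We call the normal *rational* if $Q_0|\nabla p|=Q_1$ on $\partial D$ for some polynomials $Q_0,Q_1$ with $Q_0\not\equiv0$ on $\partial D$. This is the Pythagorean condition familiar from geometric design [15].

**Theorem 3.3 (Robin locking).** *Let $\alpha\beta\ne0$, let $\partial D$ be connected, and assume (5).*

*(a) If the normal is rational, then $E_N(w)=O(N^{-k})$ for every $k$ and every $w\in C^\infty(\bar D)$ with $\mathcal Bw=0$.*

*(b) Otherwise $V_N=\{v\in\mathbb P_N: v=0,\ \nabla v=0\text{ on }\partial D\}$, and every $w\in C^1(\bar D)$ satisfies*
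$$
c\|w\|_{L^2(\partial D)}\le\liminf_{N\to\infty}NE_N(w)\le\limsup_{N\to\infty}NE_N(w)\le C\|w\|_{C^1(\bar D)} .
$$

*(c) Every ellipsoid other than a ball falls under (b). If it is centered at the origin, then for every $w\in C^1(\bar D)$,*
$$
\lim_{N\to\infty}N^2E_N(w)^2=8\int_{\partial D}w^2\,(x\cdot\mathbf n)\,dS. \tag{6}
$$

Polynomials of degree at most $N$ in each variable lie between $\mathbb P_N$ and $\mathbb P_{dN}$. The order $1/N$ therefore also holds for tensor-product bases.

## 4. Examples

### 4.1. Example 1: A rounded square

Let $D=\{x_1^4+x_2^4<1\}$. The defining polynomial is irreducible, so $X=\{z_1^4+z_2^4=1\}$. The line $t\mapsto2^{-1/4}(t,t)$ meets $X$ at the endpoints $t=\pm1$ of a chord, and also at the point $z$ with $t=i$. By Bernstein's inequality (A.2), Lemma B.2 below applies at $z$ with $R=1+\sqrt2$.

On $\partial D$ we have $1\le x_1^2+x_2^2\le\sqrt2$. With $T_n$ the Chebyshev polynomial,
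$$
q(x)=\frac12\,T_n\!\left(\frac{2(x_1^2+x_2^2)-1-\sqrt2}{\sqrt2-1}\right)\in\mathbb P_{2n}
$$
is therefore bounded by $1/2$ on $\partial D$. At $z$ the argument of $T_n$ is $-(7+4\sqrt2)$, and $7+4\sqrt2>(25+25^{-1})/2$. Hence $|q(z)|\ge5^{2n}$ for large $n$. Since $5/(1+\sqrt2)>2$, the lemma gives
$$
\Lambda(N,N)\ge2^N\quad\text{for all large }N,
$$
under each of the three BCs.

### 4.2. Example 2: Heat diffusion with Robin BCs on an ellipsoid

Let $S(t)$ be the solution operator of $\partial_tu=\Delta u$ with (1) and $\alpha\beta>0$, on an ellipsoid centered at the origin. This is a multidimensional version of Experiment 2 in [1]. Take a nonzero $u_0\ge0$ in $L^2(D)$ and put $w=S(1)u_0$. Then $w$ is smooth on $\bar D$ and positive in $D$. It is also positive on $\partial D$, since at a boundary zero Hopf's lemma would give $\partial_{\mathbf n}w<0$, contradicting (1).

On a ball, $E_N(w)$ decays faster than every power of $N$. On any other ellipsoid, however close to a ball, (2) and (6) show that every model with outputs in $V_N$ satisfies
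$$
\|\mathcal G_\theta(u_0)-S(1)u_0\|_{L^2}\ge\frac{1-o(1)}{N}\Big(8\int_{\partial D}w^2\,(x\cdot\mathbf n)\,dS\Big)^{1/2}.
$$
The model predicts zero surface temperature and zero heat flux for every input. By the trace theorem, its $H^1$ error does not tend to zero.

### 4.3. Discussion of the approximation errors

Liu et al. argue that a BC-satisfying architecture lowers the approximation error as well as the estimation error. Their analysis and experiments concern intervals and boxes, and our results do not contradict them. On curved domains, however, the same restriction can raise the approximation error sharply.

Three limits of our results should be noted.

* The bound (4) is a worst-case statement, and its witness may depend on $N$. Under (5), a fixed smooth function satisfying Dirichlet or Neumann BCs is still approximated faster than any power of $N$; see Appendix D.1.
* The outputs are polynomials in Cartesian coordinates. Non-polynomial factors, such as those in [6, 7], are outside our setting.
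* We do not know whether Theorem 3.1 holds for all smooth non-convex domains.

## 5. Conclusion

Among convex $C^1$ domains, exact polynomial BCs have a bounded price only on ellipsoids for Dirichlet and Neumann conditions, and only on balls for constant Robin conditions. Elsewhere in this class, every output layer that raises the total degree by at most $o(N)$ is exponentially unstable. For Robin heat diffusion on a non-spherical ellipsoid, a model must give up either polynomial outputs or exact BCs to converge faster than first order.

## Appendix A. Polynomials and their properties

The set $\bar D$ is a union of congruent closed parallelepipeds contained in it. Applying the one-dimensional Nikolskii and Markov inequalities along their edge directions gives
$$
\|e\|_{C^1(\bar D)}\le CM^{d+2}\|e\|_{L^2(D)},\qquad e\in\mathbb P_M,\ M\ge1. \tag{A.1}
$$
Write $t_0\in\mathbb C\setminus[-1,1]$ as $(\zeta+\zeta^{-1})/2$ with $R=|\zeta|>1$. Then $T_n(t_0)=(\zeta^n+\zeta^{-n})/2$. Bernstein's inequality states that a univariate polynomial $e$ of degree at most $M$ satisfies
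$$
|e(t_0)|\le R^M\max_{[-1,1]}|e|. \tag{A.2}
$$

We use the following facts from real algebraic geometry [16].

* Connected components and projections of semialgebraic sets are semialgebraic.
* Semialgebraic maps do not increase dimension.
* A semialgebraic function on a sphere is $C^2$ outside a closed semialgebraic set of lower dimension.
* The common real zeros of two coprime polynomials have dimension at most $d-2$. So does $\{p=0,\nabla p=0\}$ for square-free $p$.

**Lemma A.1.** *Either $X=\mathbb C^d$, or there is a square-free real polynomial $p$ whose multiples are exactly the polynomials vanishing on $\partial D$. In the second case $X=\{p=0\}$.*

*Proof.* Suppose some nonzero real polynomial vanishes on $\partial D$, and let $p$ be one of least degree. It is square-free by minimality. Let $f$ vanish on $\partial D$ and put $g=\gcd(f,p)$. The common zeros of $f/g$ and $p/g$ are nowhere dense in $\partial D$, and $g$ vanishes at all other points of $\partial D$. By continuity $g$ vanishes on $\partial D$. Minimality forces $\deg g=\deg p$, so $p$ divides $f$. ∎

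## Appendix B. Proof of Theorem 3.1

In B.1–B.3 the BC is any condition $a(x)u+b(x)\cdot\nabla u=0$ with $(a,b)$ nowhere zero. Put $V=\bigcup_NV_N$. Dot products of complex vectors are bilinear.

### B.1. Constraints at complex points

**Lemma B.1.** *For each $z\in X$ there is a nonzero $(\lambda_0,\lambda_1)\in\mathbb C\times\mathbb C^d$ such that the functional $\lambda(f)=\lambda_0f(z)+\lambda_1\cdot\nabla f(z)$ vanishes on $V$.*

*Proof.* For $v_0,\dots,v_d\in V$, the determinant with rows $(v_j,\nabla v_j)$ is a polynomial. It vanishes at each $x\in\partial D$, because $(a(x),b(x))$ lies in the kernel of the matrix. Hence it vanishes on $X$. The vectors $(v(z),\nabla v(z))$, $v\in V$, therefore do not span $\mathbb C^{d+1}$. ∎

**Lemma B.2.** *Let $z\in X$ and $\tau>R\ge1$. Suppose that*

1. *$|e(z)|\le R^M\max_{\bar D}|e|$ for all $M$ and all $e\in\mathbb P_M$;*
2. *some $q\in\mathbb P_k$, $k\ge1$, satisfies $\max_{\partial D}|q|<1$ and $|q(z)|\ge\tau^k$.*

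*Then*
$$
\Lambda(N,M)\ge cM^{-d-2}\tau^NR^{-M}-C\qquad(M\ge N\ge1),
$$
*with witnesses in $C_c^\infty(D)$. In particular, (4) holds.*

*Proof.* Take $\lambda$ from Lemma B.1. Put $\ell=1$ if $\lambda_1=0$, and $\ell(x)=\bar\lambda_1\cdot(x-z)$ otherwise. In both cases $\lambda(\ell f)=c_0f(z)$ for all polynomials $f$, with $c_0\ne0$.

Write $\ell=\ell_1+i\ell_2$ with $\ell_1,\ell_2\in\mathbb P_1$, and let $n=\lfloor(N-1)/k\rfloor$. One of the two polynomials $u=\ell_jq^n\in\mathbb P_N$ satisfies $|\lambda(u)|\ge c\tau^N$. For $v\in V_M$, apply assumption 1 to $u-v$ and its first derivatives, and then use (A.1):
$$
c\tau^N\le|\lambda(u-v)|\le CR^MM^{d+2}\|u-v\|_{L^2}. \tag{B.1}
$$

Fix $\theta$ with $\max_{\partial D}|q|<\theta<1$. Choose $\chi\in C_c^\infty(D)$ equal to $1$ near the compact set $\{x\in\bar D:|q(x)|\ge\theta\}$. The function $w=\chi u$ satisfies the BC, and
$$
\|w-u\|_{C^1(\bar D)}\le C(n+1)\theta^n\le C.
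$$
By (B.1), $E_M(w)\ge cM^{-d-2}\tau^NR^{-M}-C$, which proves the bound.

For (4), choose $\delta>0$ with $\tau R^{-1-\delta}>e^{\delta}$, and note that $\Lambda(N,M)$ is nonincreasing in $M$. ∎

### B.2. A polynomial concentrated on a chord

Chords joining parallel supporting hyperplanes are a classical tool for polynomial growth outside convex bodies [17]. The polynomial $f_n$ below is a standard building block of orthogonal polynomials on the ball [18]. We combine the two.

**Lemma B.3.** *Let $\Gamma\subset\mathbb R\times\mathbb R^{d-1}$ be a compact set whose points $(t,y)$ satisfy*
$$
t^2+|y|^2\le1,\qquad 1-t^2\le C_0|y| \tag{B.2}
$$
*for some $C_0>0$. Let $t_0$ and $R$ be as in (A.2). Then for some $k$ there is $q\in\mathbb P_k$ with $\max_\Gamma|q|<1$ and $|q(t_0,0)|>R^k$.*

*Proof.* Since $T_n$ has the parity of $n$,
$$
f_n(t,y)=(1-|y|^2)^{n/2}\,T_n\big(t/\sqrt{1-|y|^2}\big)
$$
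belongs to $\mathbb P_n$. On the unit ball, $|f_n|\le(1-|y|^2)^{n/2}\le e^{-n|y|^2/2}$. Put
$$
q=C_0^{-1}\sqrt n\,(1-t^2)f_n\in\mathbb P_{n+2}.
$$
On $\Gamma$ we get $|q|\le\sqrt n\,|y|\,e^{-n|y|^2/2}\le e^{-1/2}$. On the other hand,
$$
|q(t_0,0)|\ge\frac{\sqrt n}{2C_0}\,|1-t_0^2|\,(R^n-R^{-n}),
$$
which exceeds $R^{n+2}$ for large $n$. ∎

### B.3. Domains other than ellipsoids

Assume $D$ is not an ellipsoid.

**Step 1: reduction to degree at least three.** If $X$ contains a point $z\in D$, apply Lemma B.2 with $R=1$ and
$$
q(x)=(1+\eta)\big(1-|x-z|^2/(\operatorname{diam}D)^2\big)
$$
for small $\eta>0$. This gives (4).

Otherwise Lemma A.1 gives $X=\{p=0\}$, and we may take $p>0$ in $D$. Then $D$ is a connected component of $\{p>0\}$, so it is semialgebraic. Let $m=\deg p$, and let $p_m$ be the leading homogeneous part of $p$.

Every line through a point of $D$ meets $\partial D$ on both sides of that point, so $m\ge2$. If $m=2$, the same fact shows that $p_2$ is negative definite, and $D$ would be an ellipsoid. Hence $m\ge3$.

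**Step 2: choice of a chord.** Let $h(\xi)=\max_{\bar D}\xi\cdot x$. For a unit vector $\xi$, let $A_+$ be a maximizer and $A_-$ a minimizer of $\xi\cdot x$ on $\bar D$, so that $\mathbf n(A_\pm)=\pm\xi$. We claim that $\xi$ can be chosen so that

1. $h$ is $C^2$ near $\xi$ and $-\xi$;
2. $\nabla p(A_\pm)\ne0$;
3. $p_m(A_+-A_-)\ne0$.

It suffices to show that each condition fails only on a semialgebraic subset of the sphere of dimension at most $d-2$.

For condition 1, this holds because $h$ is semialgebraic and homogeneous. For condition 2, the bad directions lie in the images of $\{x\in\partial D:\nabla p(x)=0\}$ under the semialgebraic maps $\pm\mathbf n$.

For condition 3, observe that the direction of $A_+-A_-$ determines $\xi$. Indeed, suppose $A'_\pm$ belong to $\xi'$ and $A'_+-A'_-=s(A_+-A_-)$ with $s>0$. By symmetry we may assume $s\ge1$. Then $\xi\cdot(A'_+-A'_-)$ is at least the width of $D$ in direction $\xi$. So $A'_+$ maximizes $\xi\cdot x$, and $\xi=\mathbf n(A'_+)=\xi'$. The bad directions are thus the image, under a semialgebraic map, of a subset of the zeros of $p_m$ on the sphere. This proves the claim.

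Fix such a $\xi$. By condition 1, the points $A_\pm=\nabla h(\pm\xi)$ are unique. The segment $[A_-,A_+]$ is transversal to $\partial D$ at both ends, so its interior points near the ends lie in $D$. If $D$ is convex, the whole open segment lies in $D$. The same holds if $D$ is star-shaped about a center of symmetry, because that center is the midpoint of the segment.

**Step 3: verification of (B.2).** Taylor's theorem near $\xi$ and the global Lipschitz bound for $h$ give
$$
h(\xi+\eta)\le h(\xi)+A_+\cdot\eta+C|\eta|^2\qquad\text{for all }\eta\in\mathbb R^d.
$$
For $x\in\bar D$, use $x\cdot(\xi+\eta)\le h(\xi+\eta)$ with $\eta=(x-A_+)/(2C)$ to obtain
$$
|x-A_+|^2\le4C\,\xi\cdot(A_+-x).
$$
The corresponding inequality holds at $A_-$. Introduce affine coordinates by
$$
x=\tfrac12(A_++A_-)+\tfrac t2(A_+-A_-)+y,\qquad y\perp\xi .
$$
On $\bar D$ we have $|t|\le1$ and $|y|\le C|x-A_\pm|$. The two inequalities then give $|y|^2\le C(1-|t|)\le C(1-t^2)$. After rescaling $y$, this is the first part of (B.2).

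Near $A_\pm$, the boundary is a $C^1$ graph $t=t(y)$ with $t(0)=\pm1$, so $1-t^2\le C|y|$ there. On the rest of $\partial D$, $|y|$ is bounded below, because the open segment lies in $D$. Thus $\Gamma=\partial D$ satisfies (B.2).

**Step 4: the third point.** By condition 3, $t\mapsto p(t,0)$ has degree $m\ge3$. It has no zero in $(-1,1)$. Its zeros at $\pm1$ are simple, since in the original coordinates $\nabla p(A_\pm)$ is a nonzero multiple of $\xi$. It therefore has a zero $t_0\in\mathbb C\setminus[-1,1]$, and $z=(t_0,0)$ lies in $X$.

Inequality (A.2) on the chord gives assumption 1 of Lemma B.2. Lemma B.3 gives assumption 2 with some $\tau>R$. This proves (4).

### B.4. Ellipsoids and balls

After a rigid motion, $D=\{p>0\}$ with $p=1-\sum_jx_j^2/a_j^2$. To prove (a), it suffices by (3) to find, for large $N$ and each $u\in\mathbb P_N$, a polynomial $e\in\mathbb P_N$ with
$$
\mathcal Be=\mathcal Bu,\qquad\|e\|_{L^2(D)}\le C\|\mathcal Bu\|_{L^\infty(\partial D)}.
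$$
The following constructions are classical; the Neumann one follows [11].

*Dirichlet BCs.* By the maximum principle, $g\mapsto\Delta(pg)$ is injective on $\mathbb P_{N-2}$, hence bijective. Thus $\mathbb P_N=\mathcal H_N\oplus p\,\mathbb P_{N-2}$, where $\mathcal H_N$ consists of the harmonic polynomials in $\mathbb P_N$. Take $e$ to be the harmonic component of $u$. The maximum principle gives the bound.

*Neumann BCs.* The space of traces of $\mathbb P_N$ has dimension $\dim\mathcal H_N$. The map $e\mapsto(\nabla p\cdot\nabla e)|_{\partial D}$ sends $\mathcal H_N\oplus\mathbb Rp$ into this space. An element of its kernel has constant Laplacian and zero normal derivative, so it is constant. Counting dimensions, the map is onto.

Choose $e\in\mathcal H_N\oplus\mathbb Rp$ with $\partial_{\mathbf n}e=\partial_{\mathbf n}u$ and $\int_De=0$. Since $\Delta e$ is constant, $\int_D|\nabla e|^2=\int_{\partial D}e\,\partial_{\mathbf n}u$. The trace and Poincaré inequalities give the bound.

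*Robin BCs on a ball.* Rescale to the unit ball. On the sphere, $\mathcal Bu=\alpha u+\beta x\cdot\nabla u=\sum_{l\le N}Y_l$, with $Y_l$ harmonic and homogeneous of degree $l$. Take $e=\sum_lY_l/(\alpha+\beta l)$. If $\alpha+\beta l_0=0$, replace that term by $|x|^2Y_{l_0}/(2\beta)$, which is allowed once $N\ge l_0+2$. Orthogonality gives the bound. This proves (a).

*Robin BCs on other ellipsoids.* The function
$$
w=1+\frac\alpha\beta\,\frac{p}{\sqrt{|\nabla p|^2+p^2}}
$$
satisfies $\mathcal Bw=0$ and equals $1$ on $\partial D$. It is real-analytic on $\mathbb R^d$. Its Chebyshev series on a box containing $D$ therefore gives $\min_{u\in\mathbb P_N}\|w-u\|_{C^1}\le Ce^{-cN}$. Theorem 3.3, proved independently in Appendix D, gives $E_{2N}(w)\ge c/N$ for large $N$. This yields (4) and completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

For $z\in X$, Lemma B.2 applies with $R=\Phi_{\bar D}(z)$ and any $\tau$ with $R<\tau<\Phi_{\partial D}(z)$. Hence the lower limit is at least $\kappa$.

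For the upper limit, assume $\kappa<\infty$. We use the standard homogenization of the extremal function and two known facts.

* The function $\log\Phi_{\bar D}$ is continuous, plurisubharmonic, zero on $\bar D$, and at most $\log(1+|z|)+C$ [14, Ch. 5]. The required regularity of $\bar D$ holds because it is a union of parallelepipeds.
* Let $Y$ be an analytic subset of a pseudoconvex open set $\Omega$, and let $F\subset\Omega$ be compact. Every bounded holomorphic function $f$ on $Y$ has a holomorphic extension $G$ to $\Omega$ with $\sup_F|G|\le C\sup_Y|f|$, where $C$ is independent of $f$. This is Cartan's extension theorem combined with the open mapping theorem [19].

The function $\log|s|+\log\Phi_{\bar D}(y/s)$ is locally bounded above near $s=0$, so it extends to a plurisubharmonic function $\Psi(s,y)$ on $\mathbb C^{1+d}$. The set $\Omega=\{\Psi<0\}$ is a balanced pseudoconvex neighborhood of the origin. Let $\hat p$ be the homogenization of the polynomial in Lemma A.1, and put $Y=\Omega\cap\{\hat p=0\}$.

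For $u\in\mathbb P_N$, put $\hat u(s,y)=s^Nu(y/s)$. At points of $Y$ with $s\ne0$,
$$
|\hat u(s,y)|\le|s|^N\,\Phi_{\partial D}(y/s)^N\max_{\partial D}|u|\le\kappa^N\max_{\partial D}|u|.
$$
These points are dense in $Y$, since $s$ does not divide $\hat p$. So the final bound holds on all of $Y$.

Fix $0<r<1$, and extend $\hat u|_Y$ to $G$ as above, with $F=\{s(1,x):|s|=r,\ x\in\bar D\}$. The function
$$
G_N(Z)=\frac1{2\pi}\int_0^{2\pi}e^{-iN\vartheta}G(e^{i\vartheta}Z)\,d\vartheta
$$
is a homogeneous polynomial of degree $N$ that agrees with $\hat u$ on $Y$. Thus $e(x)=\operatorname{Re}G_N(1,x)$ lies in $\mathbb P_N$, equals $u$ on $\partial D$, and satisfies
$$
\max_{\bar D}|e|\le C_r(\kappa/r)^N\max_{\partial D}|u|.
$$
Apply (3) with $\mathcal Qu=u-e$, take $N$th roots, and let $r\to1$. ∎

## Appendix D. Proof of Theorem 3.3

### D.1. Rational normals

We first arrange that $Q_0>0$ on $\partial D$. Since $\partial D$ is a connected analytic manifold, the ring $\mathcal R$ of polynomial functions on it is an integral domain. The generator in Lemma A.1 divides the polynomial in (5), so its gradient does not vanish on $\partial D$. Hence the localization of $\mathcal R$ at each boundary point is regular, and therefore integrally closed.

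The square of $Q_1/Q_0$ lies in $\mathcal R$, so $Q_1/Q_0$ belongs to each of these localizations. By compactness there are finitely many identities $Q_{0j}|\nabla p|=Q_{1j}$ on $\partial D$ in which the $Q_{0j}$ have no common zero on $\partial D$. Replace $Q_0,Q_1$ by $\sum_jQ_{0j}^2$ and $\sum_jQ_{0j}Q_{1j}$. Both are now positive on $\partial D$.

Define
$$
Lf=\alpha Q_1f-\beta Q_0\nabla p\cdot\nabla f,\qquad H=Lp,\qquad L'f=H\,Lf-2\beta Q_0f\,\nabla p\cdot\nabla H .
$$
On $\partial D$ we have $Lf=Q_1\mathcal Bf$, $H\ne0$ and $L(pg)=Hg$. Also $L(H^2f)=H\,L'f$. Hence
$$
Jf:=H^2f-p\,L'f
$$
satisfies the BC for every smooth $f$. This is a polynomial counterpart of the solution structures used in [6].

Given $w$, choose $f\in C^\infty(\bar D)$ equal to $w/H^2$ on $\partial D$. Then $w-Jf$ has zero trace and satisfies the BC, so its gradient vanishes on $\partial D$. By (5),
$$
w=Jf+p^2g\quad\text{with }g\in C^\infty(\bar D).
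$$
Approximate $f$ and $g$ in $C^1$ by polynomials of degree $n$, with error $O(n^{-k})$. Since $J$ is a first-order operator with polynomial coefficients, this gives an element of $V_{n+C}$ within $O(n^{-k})$ of $w$. This proves (a).

For Neumann BCs the same argument works with $Q_0=Q_1=1$, without rationality. For Dirichlet BCs one simply writes $w=pg$.

### D.2. Irrational normals

Every $v\in V_N$ satisfies $\alpha v|\nabla p|=\beta\,\nabla p\cdot\nabla v$ on $\partial D$. If the normal is not rational, this forces $v=0$ on $\partial D$. The BC then gives $\partial_{\mathbf n}v=0$. This identifies $V_N$.

For the upper bound, scale $p$ so that $p\le1$ on $D$. The Fejér polynomial
$$
\phi_n(s)=\frac{1-T_n(1-2s)}{2n^2s}
$$
satisfies $\phi_n(0)=1$ and $0\le\phi_n(s)\le\min\{1,1/(n^2s)\}$ on $[0,1]$. Since $p\ge c\operatorname{dist}(\cdot,\partial D)$ in $D$, we get $\|\phi_n(p)\|_{L^2(D)}\le C/n$.

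Jackson's theorem provides $u\in\mathbb P_n$ with $\max_{\bar D}|w-u|\le C\|w\|_{C^1}/n$. The polynomial $u\,(1-\phi_n(p))^2$ is divisible by $p^2$ and has degree at most $Cn$. Therefore
$$
NE_N(w)\le C\|w\|_{C^1(\bar D)}\qquad\text{for all }N. \tag{D.1}
$$
The maps $w\mapsto NE_N(w)$ are seminorms, and polynomials are dense in $C^1(\bar D)$. By (D.1), it suffices to prove the lower bound in (b), and the limit (6), for polynomial $w$.

A univariate polynomial $e$ of degree at most $N$ satisfies $e(0)^2\le(N+1)^2\rho^{-1}\int_0^\rho e^2$. Apply this along inward normal segments of a small fixed length $\rho$ and integrate over $\partial D$. This gives $\|e\|_{L^2(\partial D)}\le CN\|e\|_{L^2(D)}$ for $e\in\mathbb P_N$. Taking $e=w-v$, with $v\in V_N$ and $N\ge\deg w$, proves (b).

### D.3. The constant on an ellipsoid

Let $p=1-\sum_jx_j^2/a_j^2$, with the $a_j$ not all equal. Then $|\nabla p|$ is not constant on $\partial D$. Suppose the normal were rational. Choose a central plane section $x(\vartheta)=b\cos\vartheta+b'\sin\vartheta$ of $\partial D$ on which $Q_0\not\equiv0$ and $|\nabla p|$ is not constant. On it,
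$$
|\nabla p|^2=c_0+c_1\cos(2\vartheta-\vartheta_0),\qquad c_0>c_1>0.
$$
As a Laurent polynomial in $e^{i\vartheta}$, this has four simple zeros in $\mathbb C\setminus\{0\}$. That contradicts $Q_0^2|\nabla p|^2=Q_1^2$, so (b) applies.

The description of $V_N$ in (b) is invariant under linear maps. The substitution $x_j=a_jy_j$ multiplies both $dx$ and $(x\cdot\mathbf n)\,dS$ by $\prod_ja_j$. We may therefore compute on the unit ball. For polynomial $w$ and $N\ge\deg w$, we must minimize $\|e\|_{L^2}^2$ over all $e\in\mathbb P_N$ with the same trace and radial derivative as $w$.

Let $Y$ run over homogeneous harmonic polynomials forming an orthonormal basis on the sphere, and write $l=\deg Y$. The polynomials
$$
\sqrt{2n+d}\;P_j^{(0,\,l+d/2-1)}(2|y|^2-1)\,Y(y),\qquad n=l+2j\le N,
$$
form an orthonormal basis of $\mathbb P_N$ on the ball [18]. Their traces are $\sqrt{2n+d}\,Y$, and their radial derivatives are $\sqrt{2n+d}\,\mu_nY$, where
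$$
\mu_n=l+2j(j+l+d/2)\sim n^2/2\quad\text{for fixed }l.
$$

The problem splits over $Y$. Let $a_Y$ and $b_Y$ be the coefficients of $Y$ in the trace and radial derivative of $w$; only finitely many are nonzero. The least squared norm under these two linear constraints is
$$
\frac{S_2a_Y^2-2S_1a_Yb_Y+S_0b_Y^2}{S_0S_2-S_1^2},\qquad S_i=\sum_{\substack{l\le n\le N\\ n\equiv l\ (\mathrm{mod}\ 2)}}(2n+d)\mu_n^i .
$$
For fixed $l$,
$$
S_0\sim\frac{N^2}2,\qquad S_1\sim\frac{N^4}8,\qquad S_2\sim\frac{N^6}{24},\qquad S_0S_2-S_1^2\sim\frac{N^8}{192}.
$$
The minimum is therefore $8a_Y^2N^{-2}+o(N^{-2})$. Summing over $Y$ and using Parseval's identity proves (6). ∎
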